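# The Pareto Region of Rounds, Messages and Computation in Decentralized Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which combinations of communication rounds, parallel gradient steps and per-link message budgets suffice to minimize an average of $n$ smooth convex functions with non-i.i.d. data. The answer holds on every connected graph and for arbitrary node-dependent noise levels. It consists of two explicit inequalities on hop-bounded flows between pairs of node sets, together with the classical lower bound on the number of gradient steps. These conditions are necessary for all randomized zero-respecting protocols up to a universal constant, and sufficient up to a polylogarithmic factor in $n$. Sufficiency is proved with an accelerated method that keeps gradient snapshots on many time scales. The characterization extends to strongly convex objectives. It shows that rounds and computation can be minimized simultaneously, up to logarithms, when messages are free, but can trade off polynomially when links have budgets. On a ring attached to a server, for example, the frontier includes a regime in which the product of server messages, rounds and gradient steps is fixed.

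## I. Introduction

A network of $n$ nodes, each with its own data distribution $\mathcal D_i$, is to solve

$$
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}[f_i(x;\xi)].\tag{1}
$$

Huang, Xu, Chai, Chen and Johansson [1] treat the cost of this task as a multi-objective problem. Their flexible gradient tracking method has tunable numbers of communication and computation steps, and they study the Pareto frontier of its complexity bounds. This raises the question of what the frontier is for the problem itself, over all methods and on a given network.

Communication has two costs. The number of rounds measures delay, while the number of messages on each link measures traffic or energy. Gossip methods use every link in every round, so for them the two costs are proportional. We separate these costs and characterize their joint region with computation.

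### A. Literature Review

Berahas et al. [2] evaluate methods by a weighted sum of communication and computation steps. Optimal rates in terms of the spectral gap are known for strongly convex problems with exact gradients [3], [4]. They are also known, up to logarithms, for stochastic nonconvex [5], [6] and convex [7] problems. These lower bounds concern a worst-case graph with a given gap and do not restrict individual links.

The closest results for arbitrary graphs are the time complexities of Tyurin and Richtárik [8] under link delays and of Tyurin [9] under bandwidth limits. Their lower bounds are for nonconvex objectives. In their heterogeneous setting only the average $f$ is assumed smooth, so the largest distance or the global minimum cut decides the answer. When each $f_i$ is smooth, as in [1], a small group of nodes can be consulted rarely, and groups of every size matter. Token methods [10] and multi-timescale primal-dual methods [11] reduce traffic by activating only some links at a time. Table I summarizes the comparison.

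**Table I. Related complexity results.**

| Reference | Resources | Network enters through | Lower bound |
|---|---|---|---|
| [1] | rounds, computation | spectral gap | compared with [5], [6] |
| [3]–[7] | rounds, computation | spectral gap | worst-case graph |
| [8], [9] | total time | distances or minimum cuts | every graph, nonconvex |
| This paper | rounds, computation, each link | hop-bounded flows | every graph, (strongly) convex |

Our proofs use several earlier ideas.

- The algorithm combines Katyusha momentum [12], nested variance reduction [13], and a mixture of proximal centers as in [11].
- The lower bound splits a chain function between two groups [14], [3], [15] and hides its next coordinate by Bernoulli noise [16], [17].
- The routing uses ball carving [18], metrics that mix price and hop count [19], and the duality between prices and congestion [20].

### B. Contributions

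- We characterize the joint region of rounds, computation steps and link budgets on every graph, for convex and strongly convex objectives (Theorem 2 and Corollary 1). Up to logarithms, every obstruction comes from an instance that couples just two groups of nodes.
- We give a method that attains the whole region. Its main ingredient is a sampling and routing scheme that controls heterogeneity, noise, traffic and delay at once (Lemma 2).
- We compute a polynomial three-way frontier for a ring with a server (Corollary 2).

### C. Paper Organization

Section II gives the model and the algorithm. Section III states the results, Section IV proves them, and Section V concludes. The Appendix contains the graph lemmas.

### D. Notations

The norm $\|\cdot\|$ is Euclidean, and $H=\lceil\log_2 n\rceil$. The constants $c$, $C$ and those hidden by $O(\cdot)$ and $\Omega(\cdot)$ are universal. The notation $\tilde O(\cdot)$ hides powers of $H$ only.

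## II. Problem Formulation and Algorithm Design

The nodes form a connected undirected graph $G=(V,E)$ with $n\ge2$. All nodes start at $0$, and the dimension $d$ is unrestricted.

### A. Assumptions and Definitions

**Assumption 1 (Convexity and smoothness).** Each $f_i$ is convex and $L$-smooth, and $f$ has a minimizer $x^*$ with $\|x^*\|\le D$.

**Assumption 2 (Bounded variance).** An oracle call at node $i$ uses fresh randomness and returns an unbiased estimate of $\nabla f_i(x)$ with variance at most $\sigma_i^2$, where $\sigma_i>0$.

No similarity between the $f_i$ is assumed. Unequal $\sigma_i$ also model nodes that process batches of different sizes in one step. Write $\delta(x)=f(x)-f(x^*)$. For a target accuracy $\epsilon$ and real $s>0$, put

$$
T=\sqrt{LD^2/\epsilon},\qquad K(s)=\max\{1,\;T\sqrt{s/n}\}.
$$

We assume $T\ge32$.

**Definition 1 (Protocol).** A protocol performs a sequence of steps of two kinds. In a *communication round*, any nodes send messages of any size to their neighbors. In a *computation step*, any nodes make one oracle call each. All decisions may depend on shared randomness and on the entire past.

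The protocol is *zero-respecting* in the following sense. A node *knows* a coordinate once that coordinate is nonzero in one of its oracle answers, or once it receives a message from a node that knew the coordinate before that round. A node queries only points supported on coordinates it knows. The output $\hat x$ is supported on the coordinates known to a single node.

This class contains the usual linear-span methods, including those of [1].

**Definition 2 (Achievability).** Let $m\in\mathbb R_{\ge0}^E$ and $R,N>0$. The triple $(m,R,N)$ is *achievable* if some protocol has the following guarantees on every instance:

- $\mathbb E\,\delta(\hat x)\le\epsilon$;
- in expectation, it uses at most $m_e$ messages on each link $e$, at most $R$ rounds, and at most $N$ computation steps.

The Pareto frontier is the lower boundary of the set of achievable triples.

**Definition 3 (Hop-bounded flow).** For disjoint $A,B\subset V$, consider nonnegative weights on the $A$–$B$ paths with at most $h$ edges, such that the paths through each link $e$ have total weight at most $m_e$. The largest possible total weight is $\lambda_h(A,B)$. We write $\lambda_h(i,B)$ when $A=\{i\}$.

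### B. The MultiSnap Algorithm

The iterates are held by a root node, which obtains gradient information through *refreshes*. Each refresh uses fresh randomness.

For $0\le\ell<H$, a level-$\ell$ refresh with tolerance $v$ takes two points $x,x'$. It returns an unbiased estimate of $\nabla f(x)-\nabla f(x')$ with variance at most

$$
\frac{4^{-\ell}}n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(x')\|^2+v.\tag{2}
$$

A level-$H$ refresh takes one point $x$ and returns an unbiased estimate of $\nabla f(x)$ with variance at most $v$. Lemma 2 implements both kinds on the graph.

**Algorithm 1 (MultiSnap).** Set $\gamma=1/(96L)$, $v=L\epsilon/(2(H+1)T)$ and $y^\circ=z^\circ=0$. Run the following phase for $P=1,2,4,\dots$, ending with the power of two in $[4T,8T)$.

1. Set $\tau=1/(2P)$, $I=8(H+1)P$ and $b=\min\{H,\log_2P\}$. For $0\le\ell\le b$, set $\theta_\ell=2^{-\ell}/Z$, where $Z=\sum_{\ell=0}^b2^{-\ell}$. Split $\{1,\dots,I\}$ into consecutive *$\ell$-windows* of length $2^\ell$.

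2. For $t=1,\dots,I$, do the following.
   - Let $\bar y_t^\ell$ and $\bar z_t^\ell$ be the averages of the iterates $y$ and $z$ over the preceding $\ell$-window. In the first window use $y^\circ$ and $z^\circ$.
   - Put $\hat y_t=\sum_\ell\theta_\ell\bar y_t^\ell$, $\hat z_t=\sum_\ell\theta_\ell\bar z_t^\ell$ and $x_t=(1-\tau)\hat y_t+\tau\hat z_t$. The snapshots are $x_t^0=x_t$ and $x_t^\ell=\bar y_t^\ell$ for $\ell\ge1$.
   - If $t$ begins an $\ell$-window, redraw $g^\ell$ with tolerance $2^{-\ell}v$. For $\ell<b$ use a level-$\ell$ refresh at $(x_t^\ell,x_t^{\ell+1})$. For $\ell=b$ use a level-$H$ refresh at $x_t^b$.
   - With $g_t=\sum_\ell g^\ell$, set $z_t=\hat z_t-(\gamma/\tau)g_t$ and $y_t=(1-\tau)\hat y_t+\tau z_t$.

3. With $\kappa=\sum_\ell2^\ell\theta_\ell=(b+1)/Z$, replace $(y^\circ,z^\circ)$ by
$$
y^+=\frac1I\sum_{t=1}^Iy_t,\qquad z^+=\frac1\kappa\sum_\ell\theta_\ell\sum_{t>I-2^\ell}z_t .
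$$

The output $\hat x$ is the last $y^+$.

## III. Main Results

### A. Convergence

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 satisfies $\mathbb E\,\delta(\hat x)\le\epsilon$. The same holds from a random starting point $y^\circ=z^\circ$ with $\mathbb E\|y^\circ-x^*\|^2\le D^2$.

*Proof.* See Section IV-B.

### B. Pareto-optimal Trade-offs

Call $(m,R,N)$ **admissible** if $N\ge T$ and the following two inequalities hold for all disjoint $A,B\subset V$ with $|A|=|B|=k\ge1$, where $K=K(k)$:

$$
\lambda_{R/K}(A,B)\ \ge\ K,\tag{3}
$$

$$
N\sum_{i\in A}\frac1{\sigma_i^2}\min\Big\{1,\frac{\lambda_{R/K}(i,B)}K\Big\}\ \ge\ \Big(\frac{kD}{n\epsilon}\Big)^2.\tag{4}
$$

**Theorem 2.** Under Assumptions 1 and 2, the following hold on every connected graph.

**i) Necessity.** If $(m,R,N)$ is achievable, then $(Cm,CR,CN)$ is admissible.

**ii) Sufficiency.** If $(m,R,N)$ is admissible, then $(CH^8m,\,CH^7R,\,CH^7N)$ is achievable. The protocol is Algorithm 1, with a random schedule that does not depend on the objective. Each message carries at most two vectors.

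*Proof.* See Section IV-C.

**Remark 1.** Two groups of $k$ nodes can be forced to exchange information about $K$ times in sequence. A typical exchange then has $R/K$ rounds available, which gives (3). Node $i$ can take part in at most a fraction $\lambda_{R/K}(i,B)/K$ of these exchanges, and its samples are useful only when it does. Condition (4) says that the useful samples must suffice.

**Remark 2.** Suppose messages are free and $\sigma_i=\sigma$. Then (3) reads $R\ge K\operatorname{dist}(A,B)$. Applied to subsets, it places at least half of $A$ within distance $2R/K$ of $B$. Up to constants, admissibility therefore becomes

$$
R\ge\max_{|A|=|B|}K(|A|)\operatorname{dist}(A,B),\qquad N\ge T+\frac{\sigma^2D^2}{n\epsilon^2}.
$$

This region is a quadrant. For convex problems, the two costs considered in [1] thus have no polynomial trade-off on any graph. With finite link budgets they are coupled by (4), because more rounds allow longer paths.

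**Corollary 1 (Strongly convex case).** Suppose in addition that each $f_i$ is $\mu$-strongly convex and that $\epsilon\le\mu D^2/128$. Redefine $T=\sqrt{L/\mu}$, assume $T\ge64$, and put $Q=\lceil\log_2(\mu D^2/\epsilon)\rceil$. Call $(m,R,N)$ admissible if:

- $N\ge QT$;
- $(m/Q,R/Q)$ satisfies (3);
- $(m,R,N)$ satisfies (4) with $D^2$ replaced by $\epsilon/\mu$.

Then Theorem 2 holds with the factor $CH$ in i) and the factor $CH^9$ in ii).

*Proof.* See Section IV-D.

For an explicit frontier, consider a wheel. Its rim models free device-to-device links, and its spokes model costly links to a server.

**Corollary 2 (Three-way trade-off).** Let $G$ be the wheel on $n$ nodes with unrestricted rim budgets, and let $M$ be the sum of the spoke budgets. Let $\sigma_i=\sigma$ and $S=\sigma^2D^2/\epsilon^2$. In the convex case, suppose that $T\ge\sqrt n$, $T\le R\le cnT$ and $N\ge T+S/n$. Define

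$$
M^*=T\Big(\frac{nT}R\Big)^{1/3}+\frac{T^2S}{RN}.
$$

Every achievable triple has $M=\Omega(M^*)$. Conversely, $\tilde O(M^*)$ spoke messages suffice with $\tilde O(R)$ rounds and $\tilde O(N)$ computation steps.

*Proof.* See Section IV-E.

Up to logarithms, this frontier is $MRN=T^2S$ when noise dominates and $M^3R=nT^4$ when heterogeneity dominates.

## IV. Convergence Analysis

**Proof sketch.** Lemma 1 shows that a gradient estimate can be reused for a whole window without losing acceleration. Lemma 2 shows that admissibility yields cheap and fast refreshes for any fixed link prices. A separation argument then turns this bound on total price into a bound on every link. For necessity, we extract flows from the execution of an arbitrary protocol on a chain function.

### A. Key Lemmas

**Lemma 1 (One phase).** Put $a=\tau^2/(2\gamma)=1/(8\gamma P^2)$. Conditionally on its input, a phase satisfies

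$$
4\,\mathbb E\delta(y^+)+a\,\mathbb E\|z^+-x^*\|^2\le\delta(y^\circ)+a\|z^\circ-x^*\|^2+4\gamma Iv.
$$

*Proof.* Fix $t$ and let $e^\ell$ be the error of the current $g^\ell$. The snapshots used by $g^\ell$ are constant on its window, so telescoping gives $g_t=\nabla f(x_t)+\sum_\ell e^\ell$. The point $\bar z_t^\ell$ is determined before $g^\ell$ is drawn. Hence

$$
\mathbb E\langle e^\ell,\bar z_t^\ell-x^*\rangle=0.\tag{5}
$$

Let $\Delta_\ell=f(x_t^\ell)-f(x_t)-\langle\nabla f(x_t),x_t^\ell-x_t\rangle$, so that $\Delta_0=0$. Convexity and smoothness of each $f_i$ give

$$
\frac1n\sum_i\|\nabla f_i(x_t^\ell)-\nabla f_i(x_t)\|^2\le2L\Delta_\ell .
$$

By (2), for $\ell<b$ we get $\mathbb E\|e^\ell\|^2\le4^{1-\ell}L\,\mathbb E(\Delta_\ell+\Delta_{\ell+1})+2^{-\ell}v$. Also $\mathbb E\|e^b\|^2\le2^{-b}v$. Since $Z\le2$,

$$
\sum_\ell\frac{\mathbb E\|e^\ell\|^2}{\theta_\ell}\le48L\sum_\ell\theta_\ell\,\mathbb E\Delta_\ell+4\kappa v.\tag{6}
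$$

Next, $y_t-x_t=\tau(z_t-\hat z_t)$. Smoothness at $x_t$ and convexity give

$$
\delta(y_t)\le(1-\tau)\sum_\ell\theta_\ell\big(\delta(\bar y_t^\ell)-\Delta_\ell\big)+\tau\langle\nabla f(x_t),z_t-x^*\rangle+\frac{L\tau^2}2\sum_\ell\theta_\ell\|z_t-\bar z_t^\ell\|^2 .
$$

The update of $z_t$ gives

$$
\tau\langle g_t,z_t-x^*\rangle=a\sum_\ell\theta_\ell\big(\|\bar z_t^\ell-x^*\|^2-\|z_t-x^*\|^2-\|z_t-\bar z_t^\ell\|^2\big),
$$

and Young's inequality gives

$$
-\tau\langle e^\ell,z_t-\bar z_t^\ell\rangle\le\frac{a\theta_\ell}2\|z_t-\bar z_t^\ell\|^2+\frac\gamma{\theta_\ell}\|e^\ell\|^2 .
$$

Combine these three relations with (5) and (6). Because $L\tau^2\le a$ and $48L\gamma=1/2\le1-\tau$,

$$
\mathbb E\big[\delta(y_t)+a\|z_t-x^*\|^2\big]\le\sum_\ell\theta_\ell\,\mathbb E\big[(1-\tau)\delta(\bar y_t^\ell)+a\|\bar z_t^\ell-x^*\|^2\big]+4\gamma\kappa v .
$$

By Jensen's inequality, $\sum_t\delta(\bar y_t^\ell)\le2^\ell\delta(y^\circ)+\sum_{t\le I-2^\ell}\delta(y_t)$. The analogous bound holds for $\sum_t\|\bar z_t^\ell-x^*\|^2$. Summing over $t$ therefore yields

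$$
\tau\sum_t\mathbb E\delta(y_t)+a\sum_\ell\theta_\ell\sum_{t>I-2^\ell}\mathbb E\|z_t-x^*\|^2\le\kappa\big(\delta(y^\circ)+a\|z^\circ-x^*\|^2+4\gamma Iv\big).
$$

Divide by $\kappa$, apply Jensen's inequality, and use $\tau I/\kappa\ge4$. ∎

For the next lemma and the Appendix, fix an admissible triple and prices $w_e\ge0$ with $\sum_ew_em_e=1$. A message on $e$ costs $w_e$. Let $d_{K,j}$ be the shortest-path metric with edge lengths

$$
K\,(2^jw_e+1/R).
$$

A path of length $\Lambda$ in this metric has price at most $\Lambda2^{-j}/K$ and at most $\Lambda R/K$ edges. Put

$$
K_\ell=K(n4^{-\ell})=\max\{1,T2^{-\ell}\},\qquad\sigma_0^2=N\epsilon^2/D^2 .
$$

Divide the nodes into noise classes. The *quiet* class consists of the nodes with $\sigma_i^2\le\bar\sigma^2:=\sigma_0^2$. Each *noisy* class consists of the nodes with $\bar\sigma^2/2<\sigma_i^2\le\bar\sigma^2$, for one value $\bar\sigma^2\in\{2\sigma_0^2,4\sigma_0^2,\dots\}$. Condition (4) with $k=1$ gives $\sigma_i^2\le n^2\sigma_0^2$, so there are $O(H)$ classes.

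For a level $\ell$ and a set $U$ of $u\ge1$ nodes from one class, define

$$
s=\min\{n4^{-\ell},u/16\},\qquad K_*=K(s),\qquad q=\begin{cases}u\bar\sigma^2/(6n^2\sigma_0^2)&\text{if the class is noisy,}\\0&\text{if it is quiet.}\end{cases}\tag{7}
$$

**Lemma 2 (Cost of a refresh).** There is a root $o$ such that, for all $0\le\ell\le H$ and $v>0$, a level-$\ell$ refresh with tolerance $v$ can be performed with the following expected costs:

$$
\text{price }O(H^6/K_\ell),\qquad\text{rounds }O(H^5R/K_\ell),\qquad\text{computation steps }O(H^2+H^4\sigma_0^2/v).
$$

*Proof.* Take $o$ from Lemma 5. Apply that lemma to each noise class, remove the resulting set $U'$, and repeat on the remainder. This partitions $V$ into $\Gamma=O(H^2)$ groups. We process the groups one after another, with independent randomness.

Fix a group $U'$, with its partitions $\mathcal C_0,\dots,\mathcal C_H$ and the parameters (7) of the set $U$ from which it came. Put $\vartheta=K_*/K_\ell\le1$.

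*Sampling.* Order $U'$ so that every cluster of every $\mathcal C_j$ is an interval. Let

$$
\pi=\min\{1,\max\{4^\ell/n,\ \vartheta q\}\}.
$$

If $\pi=1$, select all of $U'$. Otherwise cut $U'$ into consecutive blocks of size $r=\lfloor n\pi4^{-\ell}\rfloor\ge1$, the last possibly shorter. Select each block independently with probability $\pi$.

A nonempty interval $X$ meets at most $|X|/r+2$ blocks, and $r\ge n\pi4^{-\ell}/2$. So $X$ contains a selected node with probability at most

$$
\min\{1,4^{\ell+1}|X|/n\}+2\vartheta q\ \le\ 64\,\vartheta\,\big(\min\{1,|X|/s\}+q\big).\tag{8}
$$

The left side is also a valid bound when $\pi=1$. The inequality in (8) is immediate if $s=n4^{-\ell}$, since then $\vartheta=1$. If $s=u/16$, it follows from $|X|\le16s$ and $4^\ell s/n\le(4^\ell s/n)^{1/2}\le\vartheta$. In particular, the group contains a selected node with probability $O(\vartheta)$.

*Estimator.* Put $\phi_i=\nabla f_i(x)-\nabla f_i(x')$. Each selected node estimates $\phi_i$ by averaging

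$$
\beta=\lceil2\Gamma u\bar\sigma^2/(n^2\pi v)\rceil
$$

calls at each point. The root receives the sum of these estimates, each weighted by $1/(n\pi)$. The total over all groups is unbiased.

Oracle noise contributes variance at most $2u\bar\sigma^2/(n^2\pi\beta)\le v/\Gamma$ per group. Selection contributes nothing if $\pi=1$, and otherwise at most

$$
\frac1{n^2\pi}\sum_{\text{blocks }X}\Big\|\sum_{i\in X}\phi_i\Big\|^2\le\frac r{n^2\pi}\sum_{i\in U'}\|\phi_i\|^2\le\frac{4^{-\ell}}n\sum_{i\in U'}\|\phi_i\|^2 .
$$

This proves (2). At level $H$ we have $\pi=1$ in every group, and we use $\phi_i=\nabla f_i(x)$ instead.

*Routing.* Choose a representative in every cluster, and build a tree of shortest paths:

- join $o$ to the representatives of $\mathcal C_0$ in the metric $d_{K_*,0}$;
- join each representative of $\mathcal C_{j-1}$ to those of its subclusters in $d_{K_*,j-1}$;
- join each representative of $\mathcal C_H$ to the members of its cluster in $d_{K_*,H}$.

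By Lemma 5(a), each path has length $O(H^2)$ in its metric. Send the query points down the branches that lead to selected nodes, and return partial sums along the same branches.

By (8) and Lemma 5(b), the expected number of clusters of $\mathcal C_j$ reached is $O(\vartheta H2^j)$. Reaching one from its parent costs $O(H^22^{-j}/K_*)$. The last tier has at most $n\le2^H$ paths, each of price $O(H^22^{-H}/K_*)$, and it is used with probability $O(\vartheta)$. The expected price for the group is therefore $O(H^4\vartheta/K_*)=O(H^4/K_\ell)$.

Each branch has $O(H^3R/K_*)$ edges. The expected number of rounds is thus $O(\vartheta H^3R/K_*)=O(H^3R/K_\ell)$.

*Computation.* The selected nodes work in parallel for $2\beta$ steps. The expected number of steps is

$$
O(\vartheta\beta)=O\Big(1+\frac\Gamma v\cdot\frac{\vartheta u\bar\sigma^2}{n^2\pi}\Big).
$$

The last fraction is at most $\sigma_0^2$ in the quiet class, since $\pi\ge1/n$. It is at most $6\sigma_0^2$ in a noisy class, since $\pi\ge\vartheta q$. Summing all three costs over the $\Gamma$ groups proves the lemma. ∎

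### B. Proof of Theorem 1

Divide the inequality of Lemma 1 by $a$. It shows that the potential

$$
\mathbb E\big[8\gamma P^2\delta(y^\circ)+\|z^\circ-x^*\|^2\big]
$$

increases by at most $256(H+1)\gamma^2P^3v$ from the start of phase $P$ to the start of phase $2P$. Initially it is at most $2D^2$. Summing the geometric series up to the last phase $P\in[4T,8T)$ gives

$$
\mathbb E\delta(\hat x)\le\frac{6LD^2}{P^2}+\frac{64}7(H+1)\gamma Pv\le\frac38\epsilon+\frac8{21}\epsilon<\epsilon.\qquad∎
$$

### C. Proof of Theorem 2

**Sufficiency.** Delete the links with $m_e=0$. This preserves admissibility, and the graph remains connected by (3). Fix prices with $\sum_ew_em_e=1$, and run Algorithm 1 with the refreshes of Lemma 2. The resulting protocol is zero-respecting and has accuracy $\epsilon$ by Theorem 1.

The algorithm makes $O(HT)$ iterations. It uses $O(HK_\ell)$ refreshes of each level $\ell<H$. The number of level-$H$ refreshes is

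$$
\sum_P8(H+1)\max\{1,P2^{-H}\}=O(H^2K_H).
$$

The expected price is therefore $O(H^8)$, and the expected number of rounds is $O(H^7R)$.

Each $g^\ell$ is redrawn $O(HT2^{-\ell})$ times, with tolerance $2^{-\ell}v$. The expected number of computation steps is thus

$$
O(H^3T+H^6T\sigma_0^2/v)=O(H^7N),
$$

where we used $N\ge T$ and $T^2\sigma_0^2=L\epsilon N$.

Now consider all mixtures of the protocols just constructed, over all price vectors. Each mixture meets the same bounds on accuracy, rounds and computation. Its expected link loads do not depend on the instance. Let $\mathcal M$ be the set of vectors that dominate the load vector of some mixture. This set is convex and upward closed.

For a large enough $C$, suppose that $CH^8m$ were outside the closure of $\mathcal M$. Then some nonzero $w\ge0$ would strictly separate it from $\mathcal M$. After normalizing $\sum_ew_em_e=1$, this contradicts the price bound above. Since every $m_e>0$, it follows that $2CH^8m\in\mathcal M$.

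**Necessity.** Fix a protocol that achieves $(m,R,N)$. Fix disjoint sets $A,B$ of size $k$, and put $p=k/n$ and $K=K(k)$.

*Case 1: $K\ge16$.* Set

$$
J=\lfloor K/16\rfloor\ge K/32,\qquad x_0=D/\sqrt{2J},\qquad g=x_0/(2J).
$$

Let $\psi(t)=t^2/2$ for $|t|\le g$ and $\psi(t)=g|t|-g^2/2$ otherwise. On $\mathbb R^{2J}$, with $x_0$ a constant, define

$$
f_i(x)=\frac L2\sum_{j\text{ odd}}\psi(x_j-x_{j-1})\quad(i\in B),\qquad f_i(x)=\frac L2\sum_{j\text{ even}}\psi(x_j-x_{j-1})\quad(i\in A),
$$

where $1\le j\le2J$. All other $f_i$ are zero. These functions are convex and $L$-smooth. Their average attains its minimum $0$ at $(x_0,\dots,x_0)$, which has norm $D$.

If $x_{2J}=0$, Jensen's inequality gives

$$
\delta(x)\ge pLJ\psi(g)=\frac{pLD^2}{16J^2}\ge16\epsilon .
$$

Hence coordinate $2J$ becomes known with probability at least $15/16$.

Nodes outside $A$ have exact oracles. For a query $x$ at a node $i\in A$, let $j$ be one more than the largest index in the support of $x$, with $j=1$ if $x=0$. If $j\le2J$, the oracle multiplies coordinate $j$ of the gradient by $\xi/\rho_i$, where

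$$
\xi\sim\mathrm{Bernoulli}(\rho_i),\qquad\rho_i=\min\Big\{1,\frac{L^2g^2}{4\sigma_i^2}\Big\}\le\frac{L^2D^2}{32J^3\sigma_i^2}.
$$

That coordinate of the gradient has magnitude at most $Lg/2$, so Assumption 2 holds.

The largest known index grows by at most one per computation step. Let *stage $j$* begin just after coordinate $2j-1$ first becomes known, and end with the step in which coordinate $2j$ first becomes known. The $J$ stages are disjoint in time.

A *trial* in stage $j$ is a call by a node $i\in A$ at a point with $x_{2j-1}\ne0$. Give it weight $\rho_i$. The stage can end only through a trial with $\xi=1$. Let $A_j$ be the set of nodes that make trials in stage $j$. We use two facts.

1. Until the stage ends, coordinate $2j-1$ can originate only at nodes of $B$. So every $i\in A_j$ is joined to $B$ by a path whose links all carry messages during the stage. The path has at most as many edges as the stage has rounds.

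2. The probability that the stage ends with total trial weight at most $1/16$ is at most $1/16$. To see this, order the trials and keep those whose cumulative weight is at most $1/16$. Whether a trial is kept is determined before its outcome. So the expected number of kept successes is at most $1/16$.

Call a stage *good* if it ends, has trial weight above $1/16$, contains at most $8R/J$ rounds, and contains at most $8N/J$ computation steps. By fact 2 and Markov's inequality, the expected number of good stages is at least

$$
J\Big(1-\frac1{16}-\frac1{16}-\frac18-\frac18\Big)\ge\frac J2 .
$$

Choose one path from fact 1 for each good stage. Since the stages are disjoint, the number of chosen paths through a link is at most the number of messages on it. The expected path counts therefore form a feasible flow, and

$$
\lambda_{8R/J}(A,B)\ge J/2.\tag{9}
$$

Let $\nu_i$ be the expected number of good stages $j$ with $i\in A_j$. The same argument for the single node $i$ gives $\nu_i\le\min\{K,\lambda_{8R/J}(i,B)\}$.

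In a good stage, $\sum_{i\in A_j}\rho_i\ge J/(128N)$. Hence $\sum_{i\in A}\rho_i\nu_i\ge J^2/(256N)$, and so

$$
N\sum_{i\in A}\frac{\min\{K,\lambda_{8R/J}(i,B)\}}{\sigma_i^2}\ge\frac{J^5}{8L^2D^2}\ge2^{-28}K\Big(\frac{pD}\epsilon\Big)^2.\tag{10}
$$

Since $8R/J\le256R/K$, (9) and (10) give (3) and (4) for $(Cm,CR,CN)$. The choice $k=\lfloor n/2\rfloor$ falls under this case, and it also gives $N\ge J/2=\Omega(T)$.

*Case 2: $K<16$.* Fix $i\in A$ and $i'\in B$. On $\mathbb R^2$, give every node the function $\frac L2\|x\|^2$. Add $-nLDx_1/\sqrt2$ at node $i$ and $-nLDx_2/\sqrt2$ at node $i'$. Use exact oracles.

An output that misses either coordinate has error at least $LD^2/4\ge16\epsilon$. So with probability at least $1/2$, some node learns both coordinates within $4R$ rounds. The links used then contain an $i$–$i'$ path with at most $8R$ edges. Thus

$$
\lambda_{8R}(i,\{i'\})\ge1/2.\tag{11}
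$$

After scaling by $C$, this gives (3) and makes every minimum in (4) equal to $1$.

It remains to bound $N\sum_{i\in A}\sigma_i^{-2}$. On $\mathbb R$, give every node the function $\alpha x^2/2$, where $\alpha=32\epsilon/D^2\le L$. Add $-\alpha Dx/p$ at the nodes of $A$. The minimizer is $D$, and $\delta(0)=16\epsilon$.

At $x=0$, multiply the gradient of each $i\in A$ by $\xi/\rho_i$ as before, now with $\rho_i=\min\{1,(\alpha D/(p\sigma_i))^2\}$. All other answers are exact. Some such call must succeed with probability at least $15/16$, so $N\sum_{i\in A}\rho_i\ge15/16$. This gives $N\sum_{i\in A}\sigma_i^{-2}=\Omega((pD/\epsilon)^2)$, which is (4) after scaling. ∎

### D. Proof of Corollary 1

Changing $T$, or the right side of (4), by a constant factor changes admissibility only by a constant scaling of the budgets.

**Sufficiency.** For $r=Q,Q-1,\dots,0$, restart the convex method from its previous output, with $\epsilon_r=2^r\epsilon$ and $D_r^2=4\epsilon_r/\mu$. Strong convexity gives the starting condition of Theorem 1, and $\sqrt{LD_r^2/\epsilon_r}=2T$.

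For $r\le2H$, a constant multiple of $(m,R,N)$ is admissible for run $r$. For $r>2H$, so is a constant multiple of

$$
(m/Q,\ R/Q,\ T+n^22^{-r}N).
$$

To check (4), note that (3) makes the minima in (4) sum to at least $1$. Also $\sigma_i^2\le n^2N\mu\epsilon$, by the hypothesis with $k=1$. The left side of (4) is thus at least $2^{-r}/(\mu\epsilon)$, while the right side is at most $4\cdot2^{-r}/(\mu\epsilon)$.

Between runs, move the iterate to the next root along a random path drawn from the flow given by (3) with $k=1$. This uses at most $R/Q$ rounds and has expected loads at most $m/Q$. Summing the costs of Theorem 2 ii) over all runs proves the claim.

**Necessity.** Consider convex instances with smoothness $L/2$ and radius $\sqrt{\epsilon/\mu}$. Adding $\frac\mu2\|x\|^2$ to every local function turns a protocol for the strongly convex class into a protocol of accuracy $2\epsilon$ for these instances. Theorem 2 i) then gives (4).

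For (3), fix $A$, $B$, $p$ and $K$ as before. Define $\zeta\in(0,1)$ by $\mu\zeta=pL(1-\zeta)^2/4$. Then

$$
\ln(1/\zeta)\le2\ln\big(1+2/(T\sqrt p)\big)=O(H/K).
$$

Put $J=\lfloor cQK/H\rfloor$ for a small constant $c$. If $J=0$, then $QK=O(H)$ and (11) suffices, because the instance used for (11) is strongly convex.

If $J\ge1$, work on $\mathbb R^{4J}$ with exact oracles. Give every node $\frac\mu2\|x\|^2$. Give the terms $\frac L8(x_j-x_{j-1})^2$ to $B$ for odd $j$ and to $A$ for even $j$. Also give $\frac L8(1-\zeta)x_{4J}^2$ to $B$. The minimizer is $x_j^*=x_0\zeta^j$, and we choose $x_0$ so that its norm is $D$.

A point supported on the first $2J$ coordinates has error at least $\mu\zeta^{4J}D^2/4\ge16\epsilon$. The stage argument therefore gives (9) for this $J$. After scaling by $CH$, this is the required form of (3). Finally, $k=\lfloor n/2\rfloor$ gives $N=\Omega(\max\{1,J\})=\Omega(QT/H)$. ∎

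### E. Proof of Corollary 2

Put $h_0=R/T$. For $k=pn$ we have $K=T\sqrt p$, and the hop bound is $h=h_0/\sqrt p$.

**Lower bound.** By Theorem 2 i), we may assume that the triple is admissible. Let $A$ and $B$ be opposite rim arcs of $k$ nodes, where $k,h\le n/8$. A path with at most $h$ edges from $i\in A$ to $B$ must use a spoke attached within rim distance $h$ of $i$. Averaging (3) and (4) over rotations gives

$$
\frac{(k+2h)M}{n-1}\ge K,\qquad\frac{Nk(2h+1)M}{(n-1)K}\ge p^2S .
$$

In the first inequality take $k=\lceil n^{1/3}h_0^{2/3}\rceil$, so that $h\le k$. It gives $M=\Omega(T(n/h_0)^{1/3})$. In the second take $k=\lfloor n/8\rfloor$. It gives $M=\Omega(TS/(h_0N))$. Both choices satisfy $k,h\le n/8$ when $c$ is small.

**Upper bound.** Give each spoke the budget $M^*/n$. A set $X$ of rim nodes has at least $\min\{n-1,\max\{|X|,h\}\}$ spokes within rim distance $h$. Route flow to the hub through these spokes from both sides, and halve it to allow for shared spokes. A side that contains the hub needs no routing. This gives

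$$
\lambda_{4h}(A,B)\ge\frac{M^*}{2n}\min\{n-1,\max\{k,h\}\},\qquad\lambda_{4h}(i,B)\ge\frac{M^*}{2n}\min\{n-1,h\}.
$$

We have $M^*\ge K$ and $\max\{k,h\}\ge k^{2/3}h^{1/3}=\sqrt p\,n^{2/3}h_0^{1/3}$. So the first flow is $\Omega(K)$.

Also $hM^*/(nK)\ge S/(Nk)$. With hop bound $4h$, the left side of (4) is therefore

$$
\Omega(\min\{Nk,S\}/\sigma^2)=\Omega(pD^2/\epsilon^2),
$$

where we used $N\ge S/n$. A constant multiple of the triple is thus admissible, and Theorem 2 ii) applies. ∎

## V. Conclusions

Hop-bounded flows between pairs of node sets determine the Pareto region of smooth convex decentralized stochastic optimization on every graph, up to polylogarithmic factors.

The result has four limitations. The lower bounds are for zero-respecting protocols. Budgets are met in expectation. The schedule assumes knowledge of the graph and the parameters, and its link loads are obtained by an existence argument. The powers of $\log n$ have not been optimized. The corresponding joint region for nonconvex objectives is not determined here.

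## Appendix

We keep the notation introduced before Lemma 2. Sets are called *separated* in a metric if their pairwise distances exceed $4$.

**Lemma 3 (Packing).**

(a) Let $X_1,\dots,X_r$ be separated in $d_{K,j}$. Suppose that, for each $t$ separately, there is a flow of value $\varphi_t$ within the budgets $m$. Suppose its paths have at most $R/K$ edges and lead from $X_t$ to nodes at distance at least $2$ from $X_t$. Then $\sum_t\varphi_t\le2^jK$.

(b) For any $s>0$, at most $2^j$ sets of size at least $s$ can be separated in $d_{K(s),j}$.

*Proof.* (a) Let $c_t(e)$ be the absolute change of $\min\{2,d_{K,j}(X_t,\cdot)\}$ across the edge $e$. We claim that $\sum_tc_t(e)$ is at most the length of $e$.

Each endpoint of $e$ is at distance less than $2$ from at most one set, so at most two terms are nonzero. If only one is nonzero, the claim is the triangle inequality. If two are nonzero, their sum is $4$ minus the distances from the two endpoints to their respective sets. The claim then follows from separation.

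Consequently $\sum_t(c_t(e)-K/R)_+\le2^jKw_e$. Along any path of the $t$-th flow, $c_t$ sums to at least $2$, so $(c_t-K/R)_+$ sums to at least $1$. Therefore

$$
\sum_t\varphi_t\le\sum_t\sum_em_e\,(c_t(e)-K/R)_+\le2^jK\sum_em_ew_e=2^jK .
$$

(b) The claim is trivial for one set. If there are at least two, apply (3) to subsets of size $\lceil s\rceil$. Each set then sends flow $K(s)$ to another set along paths with at most $R/K(s)$ edges. Now apply (a). ∎

**Lemma 4 (Ball carving).** Let $U\subseteq V$ carry a metric, and let $0<\eta\le1$. After deleting at most $\eta|U|$ points, the rest can be partitioned into separated clusters of diameter $O(H/\eta)$.

*Proof.* Pick a remaining point, and consider balls around it among the remaining points. Take the least integer $r\ge0$ such that the ball of radius $4(r+1)$ has at most $1+\eta$ times as many points as the ball of radius $4r$. Then $r\le\log_{1+\eta}n$. Keep the inner ball as a cluster, delete the shell, and repeat on the other points. ∎

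**Lemma 5 (Hierarchy).** There is a node $o$ with the following property. For every level $\ell$ and every nonempty subset $U$ of a noise class, the parameters (7) satisfy $q\le1$. Moreover, there are a set $U'\subseteq U$ with $|U'|\ge u/2$ and successively finer partitions $\mathcal C_0,\dots,\mathcal C_H$ of $U'$ such that:

(a) every node of $U'$ is within $d_{K_*,0}$-distance $O(H)$ of $o$, and every cluster of $\mathcal C_j$ has $d_{K_*,j}$-diameter $O(H^2)$;

(b) $\sum_{X\in\mathcal C_j}\big(\min\{1,|X|/s\}+q\big)=O(H2^j)$ for every $j$.

*Proof.* **The bound on $q$.** For a noisy class, apply (4) to a subset of $U$ of size $k=\min\{u,\lfloor n/2\rfloor\}\ge u/3$. Bounding the minima by $1$ gives $k\bar\sigma^2\le2n^2\sigma_0^2$. Hence $q\le1$.

**The root.** Carve $V$ in $d_{K(n/8),0}$ with $\eta=1/8$. Some cluster $V_0$ has at least $n/8$ nodes. Otherwise the clusters could be gathered into two separated sets of size at least $n/8$, contrary to Lemma 3(b) with $j=0$. Choose any $o\in V_0$. This choice does not depend on $\ell$ or $U$.

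**The partitions.** By Lemma 3(b), fewer than $u/16$ nodes are at $d_{K(u/16),0}$-distance more than $4$ from $V_0$. Delete them from $U$. Since $K_*\le K(u/16)\le K(n/8)$, the remaining nodes are within $d_{K_*,0}$-distance $O(H)$ of $o$.

Carve the remaining set in $d_{K_*,0}$. Then, for $j=1,\dots,H$, carve each current cluster in $d_{K_*,j}$. Use $\eta=1/(16(H+1))$ throughout. At least $7u/8$ nodes survive. Restrict all the partitions to the survivors. The metrics increase with $j$, so all clusters of $\mathcal C_j$ are separated in $d_{K_*,j}$, including those with different parents. Property (a) holds.

**The first part of (b).** Gather the clusters of $\mathcal C_j$ greedily into bunches on which $\min\{1,|X|/s\}$ sums to a number in $[1,2)$. The leftover sum is less than $1$. Each bunch has at least $s$ nodes, so Lemma 3(b) allows at most $2^j$ bunches. Thus

$$
\sum_{X\in\mathcal C_j}\min\{1,|X|/s\}\le3\cdot2^j.\tag{12}
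$$

This completes the proof for the quiet class.

**The second part of (b).** For a noisy class, call $X\in\mathcal C_j$ *thin* if

$$
|X|<\frac{qu}{128(H+1)2^j}.
$$

We claim that fewer than $u/4$ nodes lie in thin clusters. Suppose otherwise. The maximal thin clusters are disjoint, and each has fewer than $u/16$ nodes. They can therefore be split into two families, each covering at least $u/16$ nodes. Choose sets $A$ and $B$ of size $k=\lceil u/16\rceil$, one from each family. Put $h=R/K(k)$, and note that $h\le R/K_*$.

Assign each cluster of the first family to one scale $j$ at which it is thin. The clusters assigned to $j$ are separated from one another and from $B$ in $d_{K_*,j}$. In each of them that meets $A$, pick a node $i\in A$ with the largest $\lambda_h(i,B)$. By Lemma 3(a), these largest values sum to at most $2^jK_*$. Hence

$$
\sum_{i\in A}\lambda_h(i,B)\le\sum_{j=0}^H2^jK_*\,\frac{qu}{128(H+1)2^j}\le\frac{qu\,K(k)}{128}.
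$$

On the other hand, (4) and $\sigma_i^2>\bar\sigma^2/2$ give

$$
\sum_{i\in A}\lambda_h(i,B)\ge K(k)\,\frac{\bar\sigma^2k^2}{2n^2\sigma_0^2}\ge\frac{3qu\,K(k)}{256}.
$$

These two bounds contradict each other, which proves the claim.

Delete the nodes in thin clusters, and let $U'$ be what remains. Then $|U'|\ge5u/8$. Every cluster of $\mathcal C_j$ that meets $U'$ was not thin, so there are at most $128(H+1)2^j/q$ such clusters. Restricting the partitions to $U'$ preserves (a) and (12), and (b) follows. ∎
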